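# Improved Lower Bounds for Strongly Separable Matrices and the Role of the List Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive group testing with $n$ elements, $t$ tests and a fixed bound $d$ on the number of defectives. Two families of matrices can be decoded in time $O(tn)$ without being $d$-disjunctive: strongly separable matrices (SSM), and list-decoding separable matrices (LDSM) with list size $n^{1/d}$. Goshkoder, Polyanskii and Vorobyev proved lower bounds on the rate of the second family that far exceed those known for the first. We close this gap for every $d\ge4$. Specifically, $d$-SSM attain the D'yachkov–Rykov–Rashad bound for $(d-1)$-disjunctive matrices, and any larger rate would improve that bound. The same matrices are LDSM with list size only $d+1$ for $d\ge5$, and $6$ for $d=4$. For $d=2$ and $d=3$ we raise the SSM bounds from $0.2237$ and $0.0974$ to $0.268$ and $0.1418$. Finally, under the randomized Strong Exponential Time Hypothesis, the exponent $1/d$ in the list size cannot be increased if one algorithm is to decode all LDSM of positive rate in time $O(tn)$.

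## I. Introduction

Group testing goes back to Dorfman [1]. A few of $n$ elements are *defective*, and a *test* applied to a subset reports whether that subset contains a defective. One wants to find the defectives with few tests and little computation.

We consider *non-adaptive* schemes, in which all tests are fixed beforehand. We work in the *combinatorial* model, in which every set of at most $d$ defectives must be recovered without error. Adaptive and probabilistic versions are surveyed in [2], [3].

### A. Related works

A non-adaptive scheme is a binary $t\times n$ matrix, and its rate is $(\log_2 n)/t$. Kautz and Singleton [4] introduced two families of such matrices. *Separable matrices* ($\bar d$-SM) are those whose outcome determines the defective set, and exhaustive search decodes them in time $O(tn^d)$. *Disjunctive matrices* ($d$-DM) are decoded in time $O(tn)$ by discarding every element that appears in a negative test.

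D'yachkov, Rykov and Rashad [5] used random columns of constant weight to obtain $d$-DM of a rate that we denote by $\rho_d$. To our knowledge, no better rate has been published for $d\ge3$. Their method was extended to disjunctive list-decoding codes in [6]. For separable matrices, see [7], and see [8] for $d=2$.

Fan, Fu, Gu, Miao and Shigeno [9] defined *strongly separable matrices* ($d$-SSM). These are decoded in time $O(tn)$ by the definite defectives (DD) algorithm of [10]. They proved the lower bound $0.2213$ for $d=2$ and asked for better bounds and for an extension to general $d$. Qian, Wang and Ge [11] obtained $0.2237$ for $d=2$. They also gave a procedure for $d\ge3$, which they evaluated for $d=3$ to get $0.0974$.

Another route to time $O(tn)$ is due to Vorobyev [12]. If at most $n^{1/d}$ elements survive the negative tests, then exhaustive search among them is affordable. Fan, Gu, Miao and Yu [13] allowed a general list size $L$, named these matrices *list-decoding separable*, and proved probabilistic lower bounds on their rate.

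The closest work to ours is that of Goshkoder, Polyanskii and Vorobyev [14]. They improved the bounds for SM and for LDSM with $L=n^{1/d}$ when $d\ge3$. Their comparison places LDSM well ahead of SSM among the families decodable in time $O(tn)$. Their bounds for at most $d$ defectives are, by construction, at most $\rho_{d-1}$.

### B. Our contribution

We ask how much of the search in LDSM decoding is needed to reach the rates of [14], and how much search can be allowed.

- For every $d\ge4$, there are $d$-SSM of every rate below $\rho_{d-1}$. Thus the rates of [14] for at most $d$ defectives need no search at all. For $d=2$ and $d=3$ we obtain $0.268$ and $0.1418$.
- These matrices have constant list size. For $d\ge5$ it is $d+1$, the smallest value that does not force the matrix to be a $d$-DM.
- For exactly $d$ defectives, list size $d+1$ is compatible with rate $(2\ln2-o(1))/d^2$ as $d\to\infty$.
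- Assume the randomized Strong Exponential Time Hypothesis (SETH), and let $L=n^\lambda$ with $1/d<\lambda\le1$. Then no algorithm that takes the matrix as input decodes all LDSM of positive rate in time $O(tL^{d-\varepsilon})$, for any fixed $\varepsilon>0$.

Table I compares the rates. New entries are in bold, and the other rows are as tabulated in [14].

**Table I.** Lower bounds on the rate for at most $d$ defectives, rounded to three decimals.

| $d$ | 2 | 3 | 4 | 5 | 6 | Decoding |
|---|---|---|---|---|---|---|
| $d$-DM [5] | 0.183 | 0.079 | 0.044 | 0.028 | 0.019 | $O(tn)$ |
| $d$-SSM [5], [9], [11] | 0.224 | 0.097 | 0.044 | 0.028 | 0.019 | $O(tn)$ |
| $d$-SSM that is also a $(\bar d,L)$-LDSM | **0.268** | **0.142** | **0.079** | **0.044** | **0.028** | $O(tn)$ |
| its list size $L$ | **5** | **7** | **6** | **6** | **7** | |
| $(\bar d,n^{1/d})$-LDSM [12], [14] | 0.302 | 0.142 | 0.079 | 0.044 | 0.028 | $O(tn)$ |
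| $\bar d$-SM [8], [14] | 0.314 | 0.142 | 0.079 | 0.044 | 0.028 | $O(tn^d)$ |

### C. Applications

With a strongly separable matrix, each defective has a positive test whose other members have all been cleared by negative tests. In pooled screening, this gives a certificate for each diagnosis. In a multiple access OR channel, it lets the receiver find the active users in two passes over the codebook.

### D. Paper organization

Section II contains the definitions. Section III treats exactly $d$ defectives, and Section IV gives the main results, for at most $d$ defectives. Section V deals with long lists, and Section VI concludes. The theorems of Sections III, IV and V are proved in Appendices A, B and C, respectively.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$, and we set
$$K(p\|\theta)=p\log\frac p\theta+(1-p)\log\frac{1-p}{1-\theta}.$$
The columns $c_1,\dots,c_n$ of a binary $t\times n$ matrix $C$ are viewed as subsets of $[t]$, and we assume $n>d\ge2$. The *outcome* of $D\subseteq[n]$ is $r(D)=\bigcup_{i\in D}c_i$. It *covers* the column $c_j$ if $c_j\subseteq r(D)$.

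**Definition 1.** $C$ is a *$d$-SM* (respectively, a *$\bar d$-SM*) if distinct sets of size $d$ (respectively, at most $d$) have distinct outcomes. It is a *$d$-DM* if the outcome of a $d$-set never covers a column outside that set.

**Definition 2** ([9])**.** $C$ is a *$d$-SSM* if, whenever $|D|=d$, every $D'\subseteq[n]$ with $r(D')=r(D)$ contains $D$.

**Definition 3** ([12], [13])**.** $C$ is a *$(d,L)$-LDSM* (respectively, a *$(\bar d,L)$-LDSM*) if it is a $d$-SM (respectively, a $\bar d$-SM) and the outcome of any set of size at most $d$ covers at most $L$ columns.

**Proposition 1** ([4], [9])**.** *A $d$-DM is a $d$-SSM, a $d$-SSM is a $\bar d$-SM, and a $\bar d$-SM is a $(d-1)$-DM.*

The *largest rate* of a family is $\limsup_{t\to\infty}t^{-1}\log N(t)$, where $N(t)$ is the largest number of columns in a member with $t$ rows. We denote these rates by $R_{\rm DM}(d)$, $R_{\rm SSM}(d)$, $R_{\rm SM}(\bar d)$, $R_{\rm LDSM}(\bar d,L)$, and so on. Proposition 1 gives
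$$R_{\rm DM}(d)\le R_{\rm SSM}(d)\le R_{\rm SM}(\bar d)\le R_{\rm DM}(d-1).\tag{1}$$

We now recall the bound of [5]; see also [6]. For $k\ge2$ let
$$\Phi_k(p,\alpha,\beta)=-\log\bigl(1-\alpha(1-\beta)^k\bigr)-K(p\|\alpha)-kK(p\|\beta),$$
and consider the curve
$$\beta=1-y,\qquad \alpha=\frac{1-y}{1-y^k},\qquad p=\frac{1-y}{1-\alpha y^k},\qquad 0<y<1.\tag{2}$$
Here $p$ is the relative weight of a column. The bound reads $R_{\rm DM}(k)\ge\rho_k$, where $k\rho_k$ is the maximum of $\Phi_k$ along the curve (2).

## III. Results for $(d,d+1)$-LDSM

Our constructions forbid two kinds of configurations. In both, all columns have distinct indices, and $Z=z_1\cup\dots\cup z_k$.

- A *$(k,s)$-cover* consists of columns $z_1,\dots,z_k,x_1,\dots,x_s$ with $x_1\cup\dots\cup x_s\subseteq Z$.
- A *$(k,s)$-substitution* consists of columns $z_1,\dots,z_k,x_0,x_1,\dots,x_s$ with $Z\cup x_0=Z\cup x_1\cup\dots\cup x_s$.

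Substitutions are the bad structures counted in [9], [11], where $s$ is unbounded. Once the list size is bounded, only a few values of $s$ matter.

**Proposition 2.** *Let $\ell\ge1$. Suppose that $C$ has no $(d,\ell+1)$-cover and no $(d-1,s)$-substitution with $1\le s\le\ell$.*

*i) If $\ell=1$, then $C$ is a $(d,d+1)$-LDSM.*

*ii) If $C$ also has no $(d-1,1)$-cover, then $C$ is a $d$-SSM and a $(\bar d,d+\ell)$-LDSM.*

**Theorem 1.** *Let $d\ge2$, $p\in(0,1)$ and $q=1-p$. Then $R_{\rm LDSM}(d,d+1)\ge\sigma(d,p)$, where*
$$\sigma(d,p)=p\cdot\min\left\{\frac{-\log(1-2q^d+q^{2d-1})}{d},\ \frac{-\log\bigl((1-q^d)(1-q^{d+1})\bigr)}{d+1}\right\}.$$
*In particular, $R_{\rm LDSM}(d,d+1)\ge(2\ln2-o(1))/d^2$ as $d\to\infty$.*

**Idea of the proof.** We choose random columns of constant weight and delete one column from each $(d-1,1)$-substitution and each $(d,2)$-cover. In either configuration, $Z$ must contain nearly two columns' worth of positions. For large $d$, its probability therefore has about twice the exponent of a $(d-1,1)$-cover. The details, and the proof of Proposition 2, are in Appendix A.

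The constant $2\ln2$ is the one stated in [7] for $d$-SM with no restriction on the list size.

## IV. Results for $d$-SSM and $(\bar d,L)$-LDSM with constant $L$

**Theorem 2.** *Let $d\ge4$. Put $L=6$ if $d=4$ and $L=d+1$ if $d\ge5$. For every $0<R<\rho_{d-1}$ and all sufficiently large $t$, there is a matrix with $t$ rows and at least $2^{Rt}$ columns that is both a $d$-SSM and a $(\bar d,L)$-LDSM. Consequently,*
$$\rho_{d-1}\le R_{\rm SSM}(d)\le R_{\rm DM}(d-1),\qquad \rho_{d-1}\le R_{\rm LDSM}(\bar d,L)\le R_{\rm DM}(d-1).$$

**Idea of the proof.** We take the random matrix that [5] uses for $d-1$ defectives, with its optimal weight and rate. In this matrix the other configurations of Proposition 2 are so rare that removing them costs a vanishing fraction of the columns. To verify this for every $d$, we need to locate the optimal weight, which the next proposition does.

**Proposition 3.** *For $k\ge2$, the equation $(1-y^{k-1})^k=(1-y^k)^{k+1}$ has exactly one root $y_k\in(0,1)$. Put*
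$$\delta_k=\frac{y_k^{k-1}(1-y_k)^2}{1-y_k^{k-1}},\qquad p_k=1-\frac{y_k}{1+\delta_k}.$$
*The function $\Phi_k$ has a unique maximizer in $(0,1)^3$, namely the point of (2) with $y=y_k$. At this point $p=p_k$, and $\rho_k=\log(1+\delta_k)$.*

Since $\Phi_d\le\Phi_{d-1}$ pointwise, Proposition 3 gives $\rho_{d-1}\ge\frac d{d-1}\rho_d$. So Theorem 2 improves the bound $R_{\rm SSM}(d)\ge\rho_d$ for every $d\ge4$. It also exceeds what the procedure of [11] can give; see Remark 2 in Appendix B.

**Remark 1.** A larger rate in Theorem 2, even for plain $\bar d$-SM, would improve the bound of [5] for $(d-1)$-DM, by (1). List size $d$ at the same rate would improve the bound of [5] for $d$-DM, because a $(\bar d,d)$-LDSM is a $d$-DM.

For two or three defectives, the substitutions are the limiting configurations in our analysis.

**Theorem 3.** *We have*
$$\min\{R_{\rm SSM}(2),R_{\rm LDSM}(\bar2,5)\}\ge0.268,\qquad \min\{R_{\rm SSM}(3),R_{\rm LDSM}(\bar3,7)\}\ge0.1418.$$
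*In each case the same matrices have both properties.*

The bound for $d=3$ agrees with that of [14] to the three decimals reported there. The bound for $d=2$ remains below the value $0.302$ that [12] obtains with list size $\sqrt n$. Proposition 3 and Theorems 2 and 3 are proved in Appendix B.

## V. Results for $(\bar d,n^\lambda)$-LDSM with $\lambda>1/d$

The decoder of [12], [13] runs in time $O(tn+tL^d)$. We show that, for arbitrary matrices of positive rate, the exponent of $L$ is conditionally optimal.

Randomized SETH asserts the following: for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $v$ variables in time $O(2^{(1-\varepsilon)v})$.

**Theorem 4.** *Assume randomized SETH. Fix $d\ge2$, a rational $\lambda\in(1/d,1]$, and $\kappa\in[1,\lambda d)$. There is $R>0$ such that no bounded-error algorithm solves the following problem in time $O(tn^\kappa)$: given a $t\times n$ matrix that is a $(\bar d,n^\lambda)$-LDSM of rate at least $R$, and the outcome of a set of size at most $d$, find that set.*

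Taking $\kappa=1$ shows that the exponent $1/d$ in the list size is the threshold for decoding in time $O(tn)$. Taking $\lambda=1$ shows that exhaustive search has the optimal exponent for general $\bar d$-SM.

The rate $R$ is small, and the matrix is part of the input. The theorem says nothing about the particular random matrices of [14], or about decoders with precomputed tables.

**Idea of the proof.** We encode an instance of $d$-Orthogonal Vectors with a unique solution, so that the solution makes every test positive. A known communication protocol ensures that every other set of size at most $d$ leaves a constant fraction of the tests negative. We then turn random zeros of the matrix into ones. This keeps the outcome of the solution unchanged and makes all outcomes distinct. See Appendix C.

## VI. Conclusion

For $d\ge4$, the rates of [14] for at most $d$ defectives are attained by strongly separable matrices with constant list size. They can be raised only by improving the bound of [5] for disjunctive matrices. Under randomized SETH, list sizes polynomially larger than $n^{1/d}$ no longer guarantee decoding in time $O(tn)$.

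Two questions remain open. Is $R_{\rm SSM}(d)=R_{\rm DM}(d-1)$ for all large $d$? Is $R_{\rm SSM}(2)<R_{\rm SM}(\bar2)$?

## Appendix A

### A. Proof of Proposition 2

There is no $(d,\ell+1)$-cover, so the outcome of a $d$-set covers at most $d+\ell$ columns. The same holds for smaller sets, since each lies in a $d$-set.

Suppose that $|D|=d$, $r(D')=r(D)$ and $i\in D\setminus D'$. Put $X=D'\setminus D$ and $Z=r(D\setminus\{i\})$. The columns indexed by $X$ are covered by $r(D)$, so $|X|\le\ell$. Since $D'\subseteq(D\setminus\{i\})\cup X$, we have
$$Z\cup r(X)=r(D)=Z\cup c_i.$$
If $X\ne\emptyset$, this is a forbidden substitution. Hence $X=\emptyset$ and $c_i\subseteq Z$.

For i), two distinct $d$-sets with the same outcome would give $X\ne\emptyset$, which we have excluded.

For ii), the inclusion $c_i\subseteq Z$ is a forbidden $(d-1,1)$-cover. So no such $i$ exists and $C$ is a $d$-SSM. By Proposition 1 it is also a $\bar d$-SM. ∎

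### B. The ensemble

Fix $p\in(0,1)$. As in [5], [14], choose the columns independently and uniformly among the subsets of $[t]$ of size $w=\lfloor pt\rfloor$.

Consider a type of configuration with $m$ columns. We call $R_0$ *admissible* for this type if $m$ random columns form such a configuration with probability at most $2^{-(m-1)R_0t+o(t)}$.

**Proposition 4.** *Let $R_0$ be admissible, with the same $p$, for each of finitely many types, and let $0<R<R_0$. For all large $t$, some matrix with $t$ rows and at least $2^{Rt}$ columns contains no configuration of these types.*

*Proof.* Choose $R'\in(R,R_0)$ and draw $n=\lfloor2^{R't}\rfloor$ columns. The expected number of configurations of a type with $m$ columns is at most
$$n\cdot2^{-(m-1)(R_0-R')t+o(t)}=o(n).$$
So some realization has at most $n/2$ configurations in total. Delete one column from each. ∎

### C. Proof of Theorem 1

We write $p$ for $w/t$, which changes the exponents below only by $o(t)$.

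The entries of a uniformly random column of fixed weight are negatively associated, and so are the entries of several independent such columns [15]. Hence, for nonnegative increasing functions of disjoint groups of entries, the expectation of the product is at most the product of the expectations.

Put $u_k=1-q^k$. If $Z$ is the union of $k$ random columns and $S\subseteq[t]$ is fixed, this gives
$$\Pr[S\subseteq Z]\le u_k^{|S|}.$$
For independent random columns $x,x'$ and any $a\ge1$, it also gives
$$\mathbb E\,a^{|x\cap x'|}\le(q+pa)^w.$$

A $(d,2)$-cover requires $x_1\cup x_2\subseteq Z$. Its probability is therefore at most
$$\mathbb E\,u_d^{\,2w-|x_1\cap x_2|}\le\bigl(u_d(qu_d+p)\bigr)^w=\bigl((1-q^d)(1-q^{d+1})\bigr)^w.$$
A $(d-1,1)$-substitution requires $x_0\triangle x_1\subseteq Z$. Its probability is at most
$$\mathbb E\,u_{d-1}^{\,2w-2|x_0\cap x_1|}\le(qu_{d-1}^2+p)^w=(1-2q^d+q^{2d-1})^w.$$

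These configurations have $d+2$ and $d+1$ columns, respectively, so $\sigma(d,p)$ is admissible for both. Propositions 4 and 2 i) give the bound.

For the asymptotics, take $q=2^{-1/d}$. Then $p\sim(\ln2)/d$, and the arguments of both logarithms in $\sigma(d,p)$ tend to $1/4$. ∎

## Appendix B

### A. A sharper estimate

The next estimate is a standard change of measure. For covers, it yields the exponents of [5], [6].

**Proposition 5.** *Let $\alpha,\beta,\gamma\in(0,1)$, and put $V=(1-\beta)^k$ and $Y=(1-\alpha)^s$. Then*
$$\frac{-\log\bigl(1-V(1-Y)\bigr)-sK(p\|\alpha)-kK(p\|\beta)}{k+s-1}\tag{3}$$
*is admissible for $(k,s)$-covers, and*
$$\frac{-\log\bigl(1-V[\gamma Y+(1-\gamma)(1-Y)]\bigr)-sK(p\|\alpha)-kK(p\|\beta)-K(p\|\gamma)}{k+s}\tag{4}$$
*is admissible for $(k,s)$-substitutions.*

*Proof.* Draw all entries independently. Let an entry equal $1$ with probability $\beta$ in $z_1,\dots,z_k$, with probability $\alpha$ in $x_1,\dots,x_s$, and with probability $\gamma$ in $x_0$.

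A given row violates the cover condition with probability $V(1-Y)$. It violates the substitution condition with probability $V[\gamma Y+(1-\gamma)(1-Y)]$. So the configuration has probability $\pi^t$, where $\pi$ is the argument of the logarithm in (3) or (4).

A column with parameter $\theta$ has weight $w$ with probability $2^{-tK(p\|\theta)+o(t)}$. Conditioning all columns on having weight $w$ gives our ensemble. The probability in our ensemble is thus at most $\pi^t$ divided by the probability of this condition, as claimed. ∎

### B. Proof of Proposition 3

On the curve (2), put $P=1-\alpha y^k$. Direct substitution gives
$$\frac p\beta=\frac1P,\qquad \frac p\alpha=\frac{1-y^k}P,\qquad \frac{1-p}{1-\alpha}=\frac1P,\qquad \frac{1-p}p=\frac{y}{1-y^k}\cdot\frac{1-y^{k-1}}{1-y}.\tag{5}$$
By the last identity, $p(y)$ has negative derivative and maps $(0,1)$ onto $(0,1)$. By the first three,
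$$(\ln2)\,\partial_\alpha\Phi_k=\frac{y^k}P+\frac p\alpha-\frac{1-p}{1-\alpha}=0,\qquad (\ln2)\,\partial_\beta\Phi_k=k\left(-\frac{\alpha y^{k-1}}P+\frac p\beta-\frac{1-p}y\right)=0.$$

Fix $p$ and use the variables $a=\ln\frac\alpha{1-\alpha}$ and $b=\ln\frac\beta{1-\beta}$. Up to an additive constant,
$$(\ln2)\,\Phi_k=p(a+kb)-\ln\bigl((1+e^a)(1+e^b)^k-e^a\bigr).$$
The argument of the logarithm is a positive combination of exponentials that includes $1$, $e^b$ and $e^{a+b}$. The function is therefore strictly concave in $(a,b)$. Hence, for each $p$, the point of the curve (2) is the unique maximizer over $(\alpha,\beta)$.

It remains to maximize along the curve. By (5),
$$(\ln2)\,\partial_p\Phi_k=G(y):=k\ln(1-y^{k-1})-(k+1)\ln(1-y^k).$$
So the derivative of $\Phi_k$ along the curve is $p'(y)G(y)/\ln2$.

The derivative $G'(y)$ has the sign of $(k+1)y-2y^k-(k-1)$. This polynomial is strictly concave on $(0,1)$, is negative at $0$, and vanishes at $1$ with negative slope. Thus $G$ first decreases from $G(0)=0$ and then increases to $+\infty$. It has one root $y_k\in(0,1)$, and
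$$G<0\text{ on }(0,y_k),\qquad G>0\text{ on }(y_k,1).\tag{6}$$
Since $p'<0$, the maximum is attained at $y_k$ and only there.

Finally, (5) gives
$$\Phi_k=k\log\frac y{1-p}+\frac{pG(y)}{\ln2},\qquad \frac y{1-p}=1+\frac{y^{k-1}(1-y)^2}{1-y^{k-1}}.$$
Setting $y=y_k$ yields the formulas for $p_k$ and $\rho_k$. ∎

**Remark 2.** For $d\ge3$, the procedure of [11] splits the rows into blocks of size $1/p$ and gives each column a single $1$ in each block. With $k=d-1$, a $(k,1)$-cover then has probability exponent $-p\log(1-(1-p)^k)$. This equals $\max_\alpha\Phi_k(p,\alpha,p)$. The maximizer in Proposition 3 has $\beta<p$, so this exponent is less than $k\rho_k$. The deletion argument of [11] therefore gives a rate strictly below $\rho_{d-1}$.

### C. Proof of Theorems 2 and 3

For Theorem 2, put $k=d-1$ and $p=p_k$. By Propositions 3 and 5, $\rho_k$ is admissible for $(k,1)$-covers. By Propositions 4 and 2 ii), it suffices to show that $\rho_k$ is also admissible for the other types in Proposition 2, with $\ell=L-d$. The upper bounds in the theorem follow from (1).

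For $d\ge6$, the proof of Theorem 1 reduces this to the inequality
$$\sigma(k+1,p_k)>\rho_k.\tag{7}$$

**The case $d\ge11$.** Here $k\ge10$. With $W=y^k$,
$$G(y)=-\ln(1-W)+k\ln\left(1-\frac{W}{1-W}\bigl(W^{-1/k}-1\bigr)\right).$$
At $W=1/2$ we get $G<\ln2-k(2^{1/k}-1)<0$.

At $W=3/5$, the quantity $\frac32k\bigl((5/3)^{1/k}-1\bigr)$ decreases in $k$ and is below $0.8$ at $k=10$. Hence
$$G>\ln2.5+k\ln(1-0.8/k)\ge\ln2.5+10\ln0.92>0.$$
By (6), we conclude that $1/2<y_k^k<3/5$.

Write $y=y_k$, $\delta=\delta_k$ and $q=1-p=y/(1+\delta)$. By the AM–GM inequality,
$$\delta=\frac{1-y}{y^{-1}+\dots+y^{-(k-1)}}\le\frac{(1-y)y^{k/2}}{k-1}<\frac{(1-y)\sqrt{0.6}}{k-1}.\tag{8}$$
Since $1-y<p$ and $(k+2)/(k-1)\le4/3$, this gives
$$\rho_k\ln2\le\delta<1.033\,\frac p{k+2}.\tag{9}$$

Next, $1-y<(\ln2)/k$, so (8) also gives
$$(k+2)\delta<\tfrac{12}{90}\sqrt{0.6}\,\ln2<0.0716.$$
Consequently,
$$q^{d+1}=q^{k+2}\ge2^{-1-2/k}e^{-(k+2)\delta}>2^{-1.2}e^{-0.0716}>0.405.$$

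The arguments of both logarithms in $\sigma(d,p)$ are at most $(1-q^{d+1})^2$. This is clear for the second one. For the first, $q^{d-1}<3/5$ gives
$$(1-q^{d+1})^2-(1-2q^d+q^{2d-1})=pq^d\bigl(2-q^{d-1}(1+q+q^2)\bigr)>0.$$
Therefore
$$\sigma(d,p)\ln2>-2\ln(0.595)\,\frac p{k+2}>1.038\,\frac p{k+2}.$$
Together with (9), this proves (7).

**The case $6\le d\le10$.** Inequality (7) is read off Table II. In each row, $G$ changes sign within $2\cdot10^{-5}$ of the listed $y_k$, which locates the root by (6). The other entries follow from the explicit formulas and have error below $10^{-4}$.

**Table II.** Optimal parameters for $k$-DM.

| $k$ | $y_k$ | $p_k$ | $\rho_k$ | $\sigma(k+1,p_k)$ |
|---|---|---|---|---|
| 3 | 0.85859 | 0.1870 | 0.0787 | not used |
| 4 | 0.87970 | 0.1466 | 0.0439 | not used |
| 5 | 0.89641 | 0.1208 | 0.0279 | 0.0284 |
| 6 | 0.90938 | 0.1027 | 0.0194 | 0.0218 |
| 7 | 0.91959 | 0.0894 | 0.0142 | 0.0172 |
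| 8 | 0.92779 | 0.0792 | 0.0109 | 0.0140 |
| 9 | 0.93451 | 0.0710 | 0.0086 | 0.0115 |

**The case $2\le d\le5$.** We apply Proposition 5 with the parameters in Table III. Each row is a direct evaluation of (3) or (4), with no optimization. For $d=4,5$, the listed bounds hold for all $p$ within $10^{-4}$ of the value in Table II. Since (3) and (4) are concave in $p$, only the two endpoints need checking.

**Table III.** Admissible rates for small $d$.

| $d$ | $p$ | Type | $\alpha$ | $\beta$ | $\gamma$ | (3) or (4) exceeds |
|---|---|---|---|---|---|---|
| 2 | 0.26 | $(1,1)$-cover | 0.90 | 0.10 | | 0.575 |
| | | $(1,1)$-substitution | 0.35 | 0.16 | 0.35 | 0.297 |
| | | $(1,2)$-substitution | 0.46 | 0.11 | 0.15 | 0.2683 |
| | | $(1,3)$-substitution | 0.48 | 0.06 | 0.07 | 0.269 |
| | | $(2,4)$-cover | 0.50 | 0.03 | | 0.269 |
| 3 | 0.215 | $(2,1)$-cover | 0.50 | 0.14 | | 0.178 |
| | | $(2,1)$-substitution | 0.30 | 0.15 | 0.30 | 0.1418 |
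| | | $(2,2)$-substitution | 0.33 | 0.13 | 0.19 | 0.1419 |
| | | $(2,3)$-substitution | 0.35 | 0.11 | 0.14 | 0.144 |
| | | $(2,4)$-substitution | 0.36 | 0.07 | 0.08 | 0.148 |
| | | $(3,5)$-cover | 0.35 | 0.05 | | 0.146 |
| 4 | $p_3$ | $(3,1)$-substitution | 0.26 | 0.14 | 0.26 | 0.081 |
| | | $(3,2)$-substitution | 0.28 | 0.13 | 0.19 | 0.087 |
| | | $(4,3)$-cover | 0.30 | 0.11 | | 0.0790 |
| 5 | $p_4$ | $(4,1)$-substitution | 0.22 | 0.12 | 0.22 | 0.052 |
| | | $(5,2)$-cover | 0.25 | 0.11 | | 0.0444 |

For $d=5$, where $\ell=1$, both entries exceed $0.0440>\rho_4$. For $d=4$, where $\ell=2$, all three entries exceed $0.0788>\rho_3$. This completes the proof of Theorem 2.

For $d=2$ and $d=3$, the table lists all the types in Proposition 2 ii), with $\ell=3$ and $\ell=4$, respectively. Proposition 4 then gives Theorem 3. ∎

## Appendix C

### A. Two known results

An instance of *$d$-Orthogonal Vectors* consists of $d$ lists $A_1,\dots,A_d$, each containing $N$ subsets of $[m]$. A *solution* is a choice of one member from each list such that the chosen sets have empty intersection.

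**Fact 1** (the split-and-list reduction of [16], with the sparsification lemma of [17])**.** *Assume randomized SETH. For all $d\ge2$ and $\varepsilon>0$, there is $c$ such that no bounded-error algorithm decides in time $O(N^{d-\varepsilon})$ whether an instance with $m=\lceil c\log N\rceil$ has a solution.*

**Fact 2** ([18], extending the case $d=2$ in [19])**.** *For all integers $d\ge2$ and $a\ge1$, there is a constant $B$ such that the following protocol exists for all large $m$. Player $i\in[d]$ holds a set $S_i\subseteq[m]$, and a referee holds an advice string of at most $m/a$ bits. Everyone sees a common random string $\omega$. Each player sends $B$ bits to the referee, who accepts or rejects. All computations take time polynomial in $m$, and:*

- *if $\bigcap_iS_i=\emptyset$, then some advice makes the referee accept for every $\omega$;*
- *otherwise, every advice leads to rejection with probability at least $1/2$.*

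The idea of enumerating the advice strings in a reduction comes from [20]. The isolation step below is a variant of [21].

### B. Proof of Theorem 4

Put $\varepsilon=(d-\kappa/\lambda)/3>0$. Take $c$ from Fact 1, an integer $a\ge c/\varepsilon$, and $B$ from Fact 2. There are then $O(N^\varepsilon)$ advice strings.

Consider an instance of $d$-Orthogonal Vectors with $m=\lceil c\log N\rceil$. We regard its $dN$ list entries as distinct elements, so that a solution is a set of $d$ elements.

**Isolation.** For $i=1,\dots,d$ in turn, choose $j$ uniformly from $\{1,\dots,\lceil\log N\rceil+1\}$ and keep each member of $A_i$ independently with probability $2^{-j}$.

Suppose that, before step $i$, exactly $s\ge1$ members of $A_i$ belong to surviving solutions. If $j=\lceil\log s\rceil+1$, then exactly one of them is kept with probability
$$s2^{-j}(1-2^{-j})^{s-1}\ge\tfrac18.$$
So, if a solution exists, exactly one survives all $d$ steps with probability $\Omega((\log N)^{-d})$.

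**A separable matrix.** Fix an advice string. Define a random row $f$, indexed by the surviving elements, as follows.

- With probability $1/2$, let $f$ be the indicator of a uniformly chosen list $A_i$.
- Otherwise, draw $\omega$ and independent uniform messages $\tau_1,\dots,\tau_d\in\{0,1\}^B$. If the referee accepts them, let $f$ be all ones. If the referee rejects them, let $f(S)=0$ for $S\in A_i$ exactly when player $i$, holding $S$ and seeing $\omega$, would send $\tau_i$.

Let $D$ be a set of at most $d$ elements that is not a solution. If $D$ misses a list, then $f$ vanishes on $D$ with probability at least $1/(2d)$. Otherwise, $D$ has one member in each list and these sets have a common point. By Fact 2, $f$ then vanishes on $D$ with probability at least $2^{-dB-2}$. Let $\eta$ be the smaller of these two constants.

Form a matrix $M$ whose rows are independent copies of $f\vee g$, where $g$ is an independent uniformly random binary row. Assume that exactly one solution $D^*$ survives.

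Any two distinct sets of size at most $d$ can be labelled $D,D'$ so that $D\ne D^*$ and $D'\not\subseteq D$. Indeed, if one of them is $D^*$, we call it $D'$ and use $|D^*|=d$. A row is zero on $D$ and one at a fixed element of $D'\setminus D$ with probability at least $\eta2^{-d-1}$. There are at most $(dN+1)^{2d}$ pairs of sets. So a suitable number $O(\log N)$ of rows makes $M$ a $\bar d$-SM with probability $1-o(1)$.

If the advice is the one that Fact 2 provides for $D^*$, then $f$ never vanishes on $D^*$. The outcome of $D^*$ is then the all-ones vector.

**Padding.** Let $n=\lceil(dN+d)^{1/\lambda}\rceil$. Let $C$ be the block-diagonal matrix with blocks $M$ and $M'$ and with $n$ columns in total, where $M'$ is uniformly random with a suitable number $O(\log n)$ of rows.

By a union bound, with probability $1-o(1)$ no column of $M'$ is covered by the union of at most $d$ others. If this holds and $M$ is a $\bar d$-SM, then $C$ is a $\bar d$-SM. Moreover, the outcome of at most $d$ columns covers at most $dN+d\le n^\lambda$ columns. So $C$ is a $(\bar d,n^\lambda)$-LDSM. Its rate is at least some $R>0$ that depends only on $d$, $\lambda$ and $\kappa$.

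**The reduction.** Suppose that a decoder with running time $O(tn^\kappa)$ exists for this $R$. Perform the isolation step, and then build $C$ for each advice string. Run the decoder on the vector that is one on the rows of $M$ and zero on the rows of $M'$, stopping it at its time bound. Answer "yes" if some output is a solution, which can be checked directly. Repeat the whole procedure $O((\log N)^d)$ times.

This algorithm never accepts an instance without a solution. It accepts an instance with a solution with probability at least $2/3$. Since $\kappa\ge1$, its running time is at most
$$N^{\varepsilon}\cdot N^{\kappa/\lambda}\cdot(\log N)^{O(1)}=N^{d-2\varepsilon}(\log N)^{O(1)}=O(N^{d-\varepsilon}),$$
which contradicts Fact 1. ∎
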